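# An All-or-Nothing Law for Safe Reduction of Random Examples in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A safe reduction of a learning example is a shorter clause covered by the same hypotheses from a given language. Kuželka, Szabóová and Železný gave a polynomial-time literal elimination algorithm that looks for such reductions when hypotheses are function-free Horn theories of treewidth at most $k$. We show that no method can improve on its output for the following random examples. An example has a propositional head, $n$ variables and a fixed number $r\ge4$ of binary predicates. Each atom with two distinct arguments enters the body independently with probability $p\ge(\ln n)^{50}/n$. For every fixed $k\ge1$, one of two things happens with high probability. If some $k+1$ variables carry all such atoms, literal elimination shrinks the example to $rk(k+1)+1$ literals, which is optimal. Otherwise *no shorter clause of any form* is safely equivalent to the example. The transition occurs at $p$ of order $n^{-1/(rk)}$. The lower bound needs no complexity assumption, and it holds even when hypotheses are single non-recursive clauses of treewidth at most $k$ with $O(\ln^3 n)$ literals.

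**Keywords** Relational learning · Safe reduction · Bounded treewidth · Random structures

## 1 Introduction

A relational learner tests many hypotheses against each example, so it pays to shorten the examples first. The classical tool is θ-reduction [11], which is NP-hard to compute. Kuželka, Szabóová and Železný [9] observed that less than θ-equivalence is needed. A shorter clause is a *safe reduction* if the hypotheses available to the learner cannot tell it from the original. For function-free Horn theories of bounded treewidth, their *literal elimination algorithm* (LEA) returns a safely equivalent subclause in polynomial time.

Their analysis does not compare this output with the shortest safely equivalent clause, which need not be a subclause. For instance, hypotheses of treewidth 1 cannot tell a long directed cycle from a directed triangle, yet no literal of the cycle can be deleted safely. One may therefore hope that a method which builds a new clause would often do much better than LEA.

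Our first main contribution rules this out for random examples with $r\ge4$ binary predicates, independent atoms, no loops and $np\ge(\ln n)^{50}$ (Theorem 1). There is one evident reason for such an example to be reducible. It may contain a *complete clique* on $k+1$ variables, into which every loop-free pattern of treewidth at most $k$ can be mapped. We prove that, with high probability, there is no other reason. Without the clique, not even one literal can be saved. This remains true inside the critical window, where the probability of a clique is bounded away from 0 and 1.

Our second main contribution is the definability result behind this bound. In the same model, with high probability, either the clique is present or every variable of the example is singled out by a conjunction of $O(\ln^3n)$ atoms of treewidth at most $k$. In a sparser range, two predicates and tree-shaped conjunctions suffice (Proposition 5).

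Reducibility of examples [10] and phase transitions of the covering test [5] have been studied experimentally. The closest mathematical results are of three kinds.

First, random graphs and digraphs are cores over a wide range of densities [3, 14]. These results need only one relation, and those of [14] reach lower densities than ours. However, they exclude only θ-reductions, and a core can have a safe reduction of constant size.

Second, colour refinement distinguishes all vertices of a random graph [2], down to logarithmic average degree [1]. Colour refinement has access to the *number* of homomorphisms from each tree [4]. A hypothesis only sees whether this number is zero.

Third, logics with boundedly many variables obey a zero-one law at constant density [8]. Shelah [12] showed that the law fails at density $n^{-\alpha}$, for irrational $\alpha\in(0,1)$ and sufficiently many variables. We borrow his idea of mixing frequent and rare steps along a path so that its expected number of occurrences stays in a prescribed interval. His formulas can use negation and inequality to exclude unwanted occurrences. Our conjunctions have neither, and we need them to work at the smallest possible treewidth.

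Section 2 fixes the model. Section 3 treats examples with a complete clique, and Section 4 presents the definability results. Section 5 combines them, and Section 6 concludes. The proofs of the new propositions are in the appendix.

## 2 Preliminaries: Safe Reduction, Patterns, Random Examples

### 2.1 Safe Reduction

Clauses are sets of literals without equality, and $|e|$ is the number of literals of $e$. A theory $\mathcal H$ *covers* $e$ if $\mathcal H\models e$. The treewidth of a clause is that of the graph joining two variables whenever they share a literal. Let $\mathcal L_k$ be the language of all theories of function-free Horn clauses of treewidth at most $k$. Throughout, $k\ge1$ is fixed.

**Definition 1 (Safe reduction [9])** Clauses $e$ and $\widehat e$ are *safely equivalent* w.r.t. a language $\mathcal L$ if the same theories from $\mathcal L$ cover them. If also $|\widehat e|<|e|$, then $\widehat e$ is a *safe reduction* of $e$.

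LEA deletes a literal $L$ from its current clause $A$ whenever the $k$-consistency test accepts the pair $(A,A\setminus\{L\})$. It stops when there is no such literal.

We need only a sufficient condition for acceptance. A *partial solution* for $(A,B)$ maps some variables of $A$ to terms of $B$ and sends every literal of $A$ on these variables into $B$. Suppose that a nonempty family of partial solutions, each on at most $k+1$ variables, is closed under restriction. If each member on at most $k$ variables extends within the family to any further variable, then the test accepts.

**Proposition 1 ([9], Propositions 4, 5 and 8)** *On a function-free Horn clause, LEA runs in polynomial time and returns a subclause that is safely equivalent to the input w.r.t. $\mathcal L_k$.*

### 2.2 Patterns

Fix binary predicates $q_1,\dots,q_r$ and a propositional symbol $\mathit{pos}$. A *pattern* is a finite set of atoms $q_l(x,y)$ whose arguments are variables. We also call the variables *vertices*. The atom $q_l(x,y)$ has *tail* $x$ and *tip* $y$, and it is a *loop* if $x=y$. A pattern $P$ gives the clause
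$$e_P=\big(\mathit{pos}\leftarrow\textstyle\bigwedge P\big).$$

A *homomorphism* $P\to G$ is a substitution that maps $P$ into $G$. A *copy* of $P$ is an injective homomorphism, or its image. A *complete $t$-clique* consists of all $rt(t-1)$ atoms other than loops on $t$ vertices.

Let $\mathcal S_{k,\ell}\subseteq\mathcal L_k$ consist of the single-clause theories $\{e_P\}$ in which $P$ has treewidth at most $k$ and at most $\ell$ atoms. An example with no safe reduction w.r.t. $\mathcal S_{k,\ell}$ has none w.r.t. $\mathcal L_k$.

### 2.3 Random Examples

**Definition 2 (Random example)** The pattern $G\sim\mathbb G_r(n,p)$ on a set $V$ of $n$ vertices contains each atom $q_l(u,v)$ with $u\ne v$ independently with probability $p$. The random example is $e_G$.

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. Here $p$ may depend on $n$, while $r$ and $k$ do not.

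The pairs of vertices that carry all $2r$ atoms form an ordinary random graph with edge probability $p^{2r}$. The classical threshold and Poisson limit for cliques therefore give the following.

**Proposition 2 ([7], Chapter 3)** *If $np^{rk}\to c\in[0,\infty]$, then the probability that $G\sim\mathbb G_r(n,p)$ contains a complete $(k+1)$-clique tends to $1-\exp(-c^{k+1}/(k+1)!)$.*

## 3 Examples with a Complete Clique

A graph of treewidth at most $k$ can be coloured with $k+1$ colours. Hence every loop-free pattern of that treewidth maps into a complete $(k+1)$-clique. This gives the easy half of our result, which involves no randomness.

**Proposition 3** *Let $G$ be a loop-free pattern containing a complete $(k+1)$-clique. On $e_G$, LEA returns $e_K$ for some complete $(k+1)$-clique $K$, whatever the order of deletions. No clause safely equivalent to $e_G$ w.r.t. $\mathcal L_k$ is shorter.*

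## 4 Definable Vertices

A lower bound must deal with all clauses, including those unrelated to the given example. We obtain it by showing that hypotheses can name the vertices of the example.

**Definition 3 (Definable vertex)** A *rooted pattern* is a pattern with a distinguished vertex. It *holds at* a vertex $u$ of $G$ if some homomorphism into $G$ sends the root to $u$. It *defines* $u$ if it holds at $u$ and nowhere else.

**Proposition 4** *Suppose that every vertex of a loop-free pattern $G$ is defined by a rooted pattern of treewidth at most $k$ with at most $\ell$ atoms. Then $e_G$ has no safe reduction w.r.t. $\mathcal S_{k,2\ell+1}$.*

In sparse random examples, tree-shaped patterns define all vertices.

**Proposition 5** *Let $r\ge2$, $np\ge(\ln n)^{50}$ and $np^r\le(\ln n)^{-24}$. W.h.p., every vertex of $G\sim\mathbb G_r(n,p)$ is defined by a rooted pattern of treewidth 1 with $O(\ln^3n)$ atoms.*

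The patterns are built from paths whose steps consist of several parallel atoms. Steps with few atoms increase the number of walks from a vertex, and steps with many atoms decrease it. We balance them so that every vertex starts many walks but reaches only a small part of $G$.

Many steps offer two choices of predicates, so each walk spells a word. There are so many words that two disjoint walks are unlikely to spell the same one. To separate $u$ from $v$, it is then enough to find a walk from $u$ that avoids everything reachable from $v$.

Once complete 2-cliques appear, trees no longer define any vertex. Patterns of larger treewidth take over.

**Proposition 6** *Let $r\ge4$ and $np\ge(\ln n)^{50}$. W.h.p., either $G\sim\mathbb G_r(n,p)$ contains a complete $(k+1)$-clique, or every vertex of $G$ is defined by a rooted pattern of treewidth at most $k$ with $O(\ln^3n)$ atoms. The implied constant depends only on $r$ and $k$.*

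Here we use the densest small configurations of $G$ to mark a set $F$ of vertices. The set is small enough for Proposition 5 to apply inside it. It is also large enough for every other vertex to be identified by a few neighbours in $F$. An exchange argument handles the dependence of $F$ on $G$.

The exception in Proposition 6 is necessary. A loop-free rooted pattern of treewidth at most $k$ holds at every vertex of a complete $(k+1)$-clique.

## 5 Safe Reduction of Random Examples

Propositions 1, 3, 4 and 6 together give the main result.

**Theorem 1** *For all $r\ge4$ and $k\ge1$ there is a constant $C$ such that the following holds w.h.p. for $G\sim\mathbb G_r(n,p)$ whenever $np\ge(\ln n)^{50}$.*

1. *If $G$ contains a complete $(k+1)$-clique, then the shortest clauses safely equivalent to $e_G$ w.r.t. $\mathcal L_k$ have $rk(k+1)+1$ literals.*
2. *Otherwise $e_G$ has no safe reduction w.r.t. $\mathcal L_k$, or even w.r.t. $\mathcal S_{k,C\ln^3n}$.*

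*In both cases, LEA returns a shortest clause safely equivalent to $e_G$ w.r.t. $\mathcal L_k$.*

Under these assumptions $|G|\to\infty$ in probability. If $np^{rk}\to c\in[0,\infty]$, Proposition 2 thus yields
$$\Pr[e_G\text{ has a safe reduction w.r.t. }\mathcal L_k]\longrightarrow1-\exp\Big(-\frac{c^{k+1}}{(k+1)!}\Big).$$

*Example 1* Let $r=4$ and $p=n^{-1/10}$, so that the example has about $4n^{1.9}$ literals. For treewidth 2, LEA w.h.p. reduces it to 25 literals. For treewidth 3, w.h.p. no method can save a single literal. In particular, the example is not θ-reducible.

The hypotheses in the lower bound have polylogarithmic length. Apart from the exponent, this cannot be avoided.

**Proposition 7** *Let $\ell\le\ln n/(5\ln\ln n)$. For every pattern $G$, the clause $e_G$ is safely equivalent w.r.t. $\mathcal S_{k,\ell}$ to a subclause with at most $n^{2/5+o(1)}$ literals.*

## 6 Conclusions

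In the model of Definition 2, with at least four predicates and $np\ge(\ln n)^{50}$, safe reduction w.h.p. either shrinks an example to constant size or does nothing. The algorithm of [9] is optimal in both cases, even against methods with unlimited running time.

The result is asymptotic, and we have not optimized the logarithmic exponents. It does not cover bounded-degree data such as molecules. For two or three predicates we have proved the lower bound only in the range of Proposition 5, and we leave the case of one predicate open.

## A Propositions and Proofs

Throughout, $n$ is sufficiently large. We use the standard Chernoff bounds and second moment estimates for subgraph counts [7].

**Lemma 1** *Let $\widehat e$ be a clause that is not a tautology, and let $H$ be the set of atoms with predicates $q_1,\dots,q_r$ that occur negated in it. For every pattern $P$, we have $e_P\models\widehat e$ if and only if $\mathit{pos}\in\widehat e$ and $P\to H$.*

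*Proof* The condition says that $e_P$ θ-subsumes $\widehat e$, so it is sufficient. Conversely, treat the variables of $\widehat e$ as new constants. Take the Herbrand interpretation whose true atoms are those negated in $\widehat e$, together with $\mathit{pos}$ if $\mathit{pos}\notin\widehat e$. It falsifies $\widehat e$, so it must falsify $e_P$. Hence $\mathit{pos}$ is false and $P\to H$. ∎

If $G$ is loop-free, then $\mathit{pos}\leftarrow q_l(x,x)$ does not cover $e_G$. So in the next two proofs, a clause $\widehat e$ safely equivalent to $e_G$ is not a tautology. It contains $\mathit{pos}$, because the hypothesis with empty body covers $e_G$. By Lemma 1, a pattern allowed by the language maps into $H$ exactly when it maps into $G$. In particular, $H$ has no loops.

**Proof of Proposition 3** A complete $(k+1)$-clique has treewidth $k$. It therefore maps into the set $H$ of any safely equivalent clause, and it does so injectively because $H$ has no loops. This gives the lower bound.

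By Proposition 1, it also shows that the output $A$ of LEA contains $e_K$ for some complete $(k+1)$-clique $K$. Suppose that $A$ has another literal $L$. All injective maps from at most $k+1$ variables of $A$ to the vertices of $K$ are partial solutions for $(A,A\setminus\{L\})$. They satisfy the condition of Section 2.1, so LEA would not have stopped. ∎

**Proof of Proposition 4** Let $\widehat e$ be safely equivalent to $e_G$, with $H$ as above. Let $P_u$ define $u$ in $G$, and let $H_u$ be the set of terms of $H$ at which $P_u$ holds.

For $u\ne v$, glue disjoint copies of $P_u$ and $P_v$ at their roots. The result does not map into $G$, so it does not map into $H$. Thus the sets $H_u$ are pairwise disjoint.

For $q_l(u,v)\in G$, join the root of $P_u$ to the root of $P_v$ by a $q_l$-atom. The result maps into $G$, so $H$ has a $q_l$-atom from $H_u$ to $H_v$.

All patterns used here have treewidth at most $k$ and at most $2\ell+1$ atoms. Different atoms of $G$ give different atoms of $H$, and hence $|\widehat e|\ge|G|+1=|e_G|$. ∎

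### A.1 Sparse Examples

In this subsection the assumptions of Proposition 5 are in force. Put
$$\Lambda=(\ln n)^{12},\qquad \lambda=\lceil\log_2n\rceil .$$
Then $np\ge2\Lambda^4$, $np^r\le\Lambda^{-2}$ and $p\le n^{-1/r}$. Write $[m]=\{1,\dots,m\}$.

A *step* is a family $\mathcal A$ of one or two subsets of $[r]$ of a common size $a\ge1$. Its *weight* is $|\mathcal A|np^a$. It is *branching* if $|\mathcal A|=2$. For a sequence of steps, let $N_t$ be the product of the first $t$ weights, with $N_0=1$.

**Lemma 2** *There are steps $\mathcal A_1=\{\{1\}\},\mathcal A_2,\dots,\mathcal A_T$ with $T=O(\ln^2n)$ such that the number $b$ of branching steps satisfies $3\lambda\le b\le4\lambda$, and*
$$N_T\ge\Lambda,\qquad \Lambda N_T\le N_t\le n/\Lambda\quad(1\le t<T).$$

*Proof* Let $m$ be least with $np^m<2^{-1/2}$, so that $2\le m\le r$. Between the first and the last step we use three kinds of steps:

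- the *down* step $\{[m]\}$, of weight $D=np^m\in[1/n,2^{-1/2})$;
- the branching step $\{[m]\setminus\{1\},[m]\setminus\{2\}\}$, of weight $U=2D/p\ge2^{1/2}$;
- the *plain* step $\{[m]\setminus\{1\}\}$, of weight $U/2$.

The last step is $\{[m']\}$, where $m'\le r$ is least with $\gamma=np^{m'}\le\Lambda^{-2}$. Then $\gamma>p\Lambda^{-2}$, so $\tau=2\Lambda/\gamma$ satisfies
$$2\Lambda^3\le\tau\le2\Lambda^3/p\le n/\Lambda .$$

We first choose how many steps of each kind to use. Take the first step, $3\lambda$ branching steps and $\lambda$ plain steps. The product of their weights is at least $2^\lambda>\tau$. Add down steps until the product is at most $\tau$. This takes $O(\ln^2n)$ steps and leaves a product greater than $\tau/n$. Replacing a plain step by a branching step doubles the product, so at most $\lambda$ replacements bring it into $(\tau/2,\tau]$. This product will be $N_{T-1}$, and hence $\Lambda<N_T\le2\Lambda$.

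It remains to order the middle steps so that $N_1,\dots,N_{T-1}$ lie in $J=[\Lambda^3,n/\Lambda]$. Both $N_1=np$ and $N_{T-1}$ do. As long as steps of weight below 1 and of weight at least 1 both remain, take one of the former if $N_t\ge\Lambda^3/D$, and one of the latter otherwise. All these weights lie in $[D,U]$, and $\Lambda^3U/D=2\Lambda^3/p\le n/\Lambda$. So $N_{t+1}\in J$. Once one class is exhausted, the products move monotonically to $N_{T-1}$ and stay in $J$. Finally, $\Lambda^3\ge\Lambda N_T$. ∎

Fix these steps. A *word* is a sequence $w=(A_1,\dots,A_T)$ of *letters* $A_t\in\mathcal A_t$. There are $2^b$ words. The pattern $P_w$ has root $x_0$ and atoms
$$q_1(x_1,x_0),\qquad q_l(x_{t-1},x_t)\quad(2\le t\le T,\ l\in A_t).$$
The first step points towards the root, which will matter in Lemma 5.

A *walk from $v$* of length $t$ consists of letters $A_1,\dots,A_t$ and vertices $v=y_0,y_1,\dots,y_t$ that carry the corresponding atoms in $G$. Its *trace* is $\{y_1,\dots,y_t\}$. It is *simple* if $y_1,\dots,y_t$ are distinct, and *full* if $t=T$. Let $R(v)$ be the union of the traces of all simple walks from $v$, and put $R(Z)=\bigcup_{v\in Z}R(v)$.

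**Lemma 3** *W.h.p., every full walk is simple, and any two full walks with the same word have intersecting traces.*

*Proof* In a full walk that is not simple, take the largest $s\ge1$ such that $y_s=y_t$ for some $t>s$. Then $y_{s+1},\dots,y_T$ are distinct. They are the tips of the atoms in steps $s+1,\dots,T$, so these atoms are distinct too. For a given $s$, the expected number of such final parts, counted with their letters and with $t$, is at most $TN_T/N_s\le T/\Lambda$. The sum over $s$ is $o(1)$.

For a fixed word, the expected number of pairs of disjoint sequences $y_1,\dots,y_T$, each with distinct entries and carrying steps $2,\dots,T$, is at most
$$\Big(n\cdot\frac{N_T}{N_1\,2^b}\Big)^2\le\frac{n^2}{4^b}.$$
The sum over all words is at most $n^2/2^b\le1/n$. ∎

**Lemma 4** *W.h.p., $|R(v)|=O(n/\ln^5n)$ for all $v$.*

*Proof* Fix $v$. A *segment* consists of indices $0\le s<t\le T$, letters $A_{s+1},\dots,A_t$, and vertices $y_s,\dots,y_t$ carrying the atoms of these steps. A *fan* is a sequence of $\lambda$ segments with the following property. In each segment, $y_s$ is *old*, meaning that it equals $v$ or occurs in an earlier segment, while $y_{s+1},\dots,y_t$ are distinct and not old.

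Every step of a fan adds a new vertex, so all its atoms are distinct. There are at most $\lambda T+1$ old vertices, and $N_t/N_s\le n/\Lambda$. The expected number of fans is therefore at most $Y^\lambda$, where
$$Y=(\lambda T+1)T^2n/\Lambda=O(n/\ln^5n).$$
By Markov's inequality, the probability of more than $(4Y)^\lambda$ fans is at most $n^{-2}$.

Suppose that $|R(v)|>4Y+\lambda T+1$. At each stage of building a fan, more than $4Y$ vertices of $R(v)$ are not old. Each of them ends a simple walk from $v$. The part of that walk starting at its last old vertex can serve as the next segment. This gives more than $(4Y)^\lambda$ fans. A union bound over $v$ finishes the proof. ∎

**Lemma 5** *W.h.p., for every vertex $u$ and every $Z\subseteq V\setminus\{u\}$ with $|Z|\le b+1$, some full walk from $u$ has a trace disjoint from $R(Z)$.*

*Proof* Fix $u$ and $Z$. Reveal all atoms with tip in $Z$. Then repeatedly reveal all atoms whose tail is known to lie in $R(Z)$. This determines $R=R(Z)$. The atoms with tail outside $R$ and tip outside $Z$ remain independent, each with probability $p$. By Lemma 4, it suffices to bound the failure probability for outcomes with $|R|\le n/\ln^3n$.

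Put $s_t=N_t(1-\frac1{2T})^t$, so that $s_t\ge\Lambda/2$ for $t\ge1$. Starting from $S_0=\{u\}$, we build sets $S_t$ of size $\lceil s_t\rceil$. The *candidates* at stage $t$ are the vertices outside $R\cup Z\cup S_0\cup\dots\cup S_{t-1}$. There are $(1-O(\ln^{-3}n))n$ of them.

At stage 1 we reveal the atoms from the candidates to $u$. At stage $t\ge2$ we reveal the atoms from $S_{t-1}$ to the candidates. None of these has been revealed before, even if $u\in R$. A candidate *succeeds* if it is joined to some vertex of $S_{t-1}$ by the atoms of some letter of $\mathcal A_t$.

Let $W=N_t/N_{t-1}$. By inclusion–exclusion, the probability $\pi$ that a given pair is joined in this way satisfies $(1-p)W/n\le\pi\le W/n$. Put $x=s_{t-1}\pi\le1/\Lambda$. The candidates succeed independently, each with probability at least $1-\exp(-x)\ge x(1-x)$. Since $T=O(\ln^2n)$, the expected number of successes is at least
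$$(1-O(\ln^{-3}n))\,s_{t-1}W\ge\Big(1+\frac1{3T}\Big)s_t .$$
By the Chernoff bound, fewer than $s_t$ candidates succeed with probability $\exp(-\Omega(\Lambda/T^2))\le\exp(-\Omega(\ln^8n))$. Otherwise we choose $S_t$ among the successful ones.

If all stages succeed, tracing back from $S_T$ gives the required walk. The failure probability is small enough for a union bound over the stages and the $n^{O(\ln n)}$ choices of $u$ and $Z$. ∎

**Proof of Proposition 5** Assume the conclusions of Lemmas 3 and 5. For $u$ and $Z$ as in Lemma 5, let $w$ be the word of the walk given there. Then $P_w$ holds at $u$. It holds at no $v\in Z$. Indeed, a full walk from $v$ with word $w$ would be simple, so its trace would lie in $R(Z)$ and miss the trace of the walk from $u$.

We finish with an ε-net argument [6]. Let $S\subseteq V\setminus\{u\}$ be nonempty. Call a word *popular* if its pattern holds at more than half of $S$. Sample $b+1$ vertices of $S$ independently and uniformly. The pattern of a popular word fails at all of them with probability less than $2^{-b-1}$. As there are $2^b$ words, some sample $Z$ contains, for each popular word, a vertex at which its pattern holds. The word obtained above for this $Z$ is not popular.

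Starting with $S=V\setminus\{u\}$, we can thus repeatedly discard at least half of $S$ by a pattern that holds at $u$. After at most $\lambda$ rounds nothing remains. Gluing the chosen paths at their roots gives a pattern of treewidth 1 that defines $u$. It has at most $\lambda rT=O(\ln^3n)$ atoms. ∎

All estimates in this subsection are uniform in $p$ over the stated range.

### A.2 Denser Examples

We now prove Proposition 6, so $r\ge4$. It suffices to show that every sequence of values of $n$ has a subsequence along which the claim holds. We may therefore assume that
$$\frac{\ln n}{\ln(1/p)}\to\rho\in[1,\infty].$$
If $\rho<r$, then Proposition 5 applies. If $\rho>rk$, then $G$ contains a complete $(k+1)$-clique w.h.p. by Proposition 2. So assume $r\le\rho\le rk$.

If $\rho=rk$, put $\kappa=k$. Otherwise choose $\kappa\le k$ with $r(\kappa-1)\le\rho<r\kappa$. As in [13], we measure a fixed loop-free pattern $P$ with $v(P)$ vertices by
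$$\delta(P)=\rho\,v(P)-|P| .$$
For $p\le p'\le2p$, its expected number of copies in $\mathbb G_r(n,p')$ is $p^{-\delta(P)+o(1)}$. In particular, w.h.p. it has no copy if $\delta(P)<0$.

**The pattern $Q$.** Let $\mu$ be the least integer greater than $(\kappa+1)(r\kappa-\rho)$. Then $1\le\mu\le r(\kappa+1)+1$, and $\mu=1$ if $\kappa=1$. Start with the complete clique on $y_0,\dots,y_\kappa$. Delete $\mu$ atoms, one at a time, going cyclically through the pairs
$$\{y_\kappa,y_0\},\ \{y_0,y_1\},\ \dots,\ \{y_{\kappa-1},y_\kappa\}.$$
The first deleted atom is $q_1(y_\kappa,y_0)$, and the second, if any, is $q_1(y_1,y_0)$. Call the result $Q$. Each pair loses at most $r+1<2r$ atoms and so remains adjacent. By the choice of $\mu$, we have $0<\delta(Q)\le1$.

**The pattern $Q^+$.** Let $j$ be the integer with $1<\delta(Q)+\rho-j\le2$. Then $\rho-2<j<\rho$. Since $\max\{4,4(\kappa-1)\}\le\rho\le r\kappa$, we have $\max\{2,\kappa\}<j\le r\kappa$. Add to $Q$ a root $z$ and $j$ atoms $q_l(y_i,z)$ with $1\le i\le\kappa$, including $q_1(y_i,z)$ for every such $i$. The resulting pattern $Q^+$ satisfies $1<\delta(Q^+)\le2$. It has a tree decomposition with the two bags $\{y_0,\dots,y_\kappa\}$ and $\{y_1,\dots,y_\kappa,z\}$, so its treewidth is at most $k$.

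Let $B(G)$ be the set of vertices lying in copies of $Q$. Let $F(G)$ be the set of images of $z$ in copies of $Q^+$.

**Lemma 6** *For every nonempty proper subset $I$ of the vertices of $Q$, the induced pattern satisfies $\delta(Q[I])=\rho|I|-|Q[I]|\ge3$.*

*Proof* Put $i=|I|$. Then $\delta(Q[I])\ge i(\rho-r(i-1))$, which is at least $r$ if $i=1$ or $i<\kappa$.

Let $i=\kappa\ge2$, and put $\sigma=\rho-r(\kappa-1)\ge0$. Since $\mu>(\kappa+1)(r-\sigma)$, each pair in the cyclic list has lost more than $r-\sigma-1$ atoms. The set $I$ contains such a pair. Hence $\delta(Q[I])\ge\kappa\sigma+r-\sigma-1\ge3$. ∎

**Lemma 7** *Each of the following holds w.h.p.*

1. *If $G$ has no complete $(k+1)$-clique, then $Q^+$ holds exactly at the vertices of $F(G)$.*
2. *For $G^*\sim\mathbb G_r(n,2p-p^2)$, the sets $F(G^*)$ and $B(G^*)$ are disjoint.*
3. *$p^{-1-\eta}\le|F(G)|\le p^{-3}$, where $\eta=(\delta(Q^+)-1)/2>0$.*

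*Proof* (1) The only non-adjacent vertices of $Q^+$ are $z$ and $y_0$, and $G$ has no loops. A non-injective homomorphism therefore identifies just these two. It yields a copy of $Q$ in which at least $\min\{\mu,2\}$ deleted atoms are restored. If $\mu\ge2$, this pattern has $\delta\le-1$. If $\mu=1$, it is a complete $(\kappa+1)$-clique. That clique has $\delta<0$ unless $\rho=r\kappa$, in which case $\kappa=k$ and it is excluded by assumption.

(2) Suppose that the vertex sets of two copies of $Q$ intersect but differ. By Lemma 6, their union has $\delta\le2\delta(Q)-3<0$. There are finitely many such unions up to isomorphism. So w.h.p., in $G^*$ as well as in $G$, any two copies of $Q$ have equal or disjoint vertex sets.

Now let the root of a copy of $Q^+$ lie in a copy of $Q$. By the preceding paragraph, the two share only that root. Their union has $\delta=\delta(Q^+)+\delta(Q)-\rho\le-1$, so w.h.p. it does not occur.

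(3) The upper bound follows from Markov's inequality. For the lower bound, split $V$ into two halves. Every nonempty subpattern of $Q$ has positive $\delta$, by Lemma 6 and $\delta(Q)>0$. The second moment method thus gives $p^{-\delta(Q)+o(1)}$ copies of $Q$ in the first half. By the observation in (2), there are $M=p^{-\delta(Q)+o(1)}$ disjoint ones.

Since $j>2$, we have $Mp^j=o(1)$. Each vertex of the second half independently extends one of these copies to $Q^+$ with probability $(1-o(1))Mp^j$. By the Chernoff bound, w.h.p. $p^{-\delta(Q^+)+o(1)}$ vertices do so. ∎

The next lemma lets us treat the atoms leaving $F(G)$ as fresh. For $F\subseteq V$, let $\mathrm{out}(G,F)$ be the set of atoms of $G$ with tail in $F$.

**Lemma 8** *Let $G'$ be an independent copy of $G$, and let $F=F(G)$. The distributions of $(F,\mathrm{out}(G,F))$ and $(F,\mathrm{out}(G',F))$ have total variation distance $o(1)$.*

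*Proof* Put $G^*=G\cup G'$, and let $\mathcal E$ be the event in Lemma 7(2). On $\mathcal E$, exchange between $G$ and $G'$ all atoms with tail in $F(G)$. Outside $\mathcal E$, do nothing. Call the result $(\widetilde G,\widetilde G')$.

The exchange preserves $G^*$, and hence $\mathcal E$. Since $z$ is not a tail in $Q^+$, every atom of a copy of $Q^+$ in $G^*$ has its tail in $B(G^*)$. On $\mathcal E$, no such atom is exchanged, because $F(G)\subseteq F(G^*)$. Thus $F(\widetilde G)=F(G)$, and the exchange is an involution.

It also preserves the probability of each outcome, so $\widetilde G$ is distributed as $G$. On $\mathcal E$ we have $(F(\widetilde G),\mathrm{out}(\widetilde G,F(\widetilde G)))=(F,\mathrm{out}(G',F))$, and $\Pr[\mathcal E]\to1$. ∎

**Proof of Proposition 6** Put $F=F(G)$ and $g=3rk$. We claim that the following hold w.h.p.

- (a) Every vertex of $F$ is defined within $G[F]$ by a pattern of treewidth 1 with $O(\ln^3n)$ atoms.
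- (b) For every $u\notin F$ there are $u_1,\dots,u_g\in F$ such that $u$ is the only vertex $v$ with $q_1(u_i,v)\in G$ for all $i$.

Both statements depend only on $(F,\mathrm{out}(G,F))$. By Lemmas 7(3) and 8, we may prove them for a fixed set $F$ of size $f\in[p^{-1-\eta},p^{-3}]$ whose outgoing atoms are independent.

We have $fp\ge p^{-\eta}$, $fp^r\le p$ and $1/p=n^{\Omega(1)}$. So Proposition 5 applies to $G[F]\sim\mathbb G_r(f,p)$ and gives (a).

For (b), the Chernoff bound shows that w.h.p. every $u\notin F$ is the tip of at least $g$ $q_1$-atoms with tails in $F$. Take the first $g$ of these tails in a fixed order. A given $v\ne u$ receives $q_1$-atoms from all of them with probability at most $p^g\le n^{-3+o(1)}$. A union bound over $u$ and $v$ gives (b).

Now assume (a), (b) and Lemma 7(1), and let $G$ have no complete $(k+1)$-clique. For $u\in F$, take the pattern from (a) and attach a new copy of $Q^+$, by its root, to each vertex. This confines the original vertices to $F$, so the resulting pattern $P_u$ defines $u$ in $G$. For $u\notin F$, take disjoint copies of $P_{u_1},\dots,P_{u_g}$ and add a $q_1$-atom from each of their roots to a new root. By (b), this pattern defines $u$.

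Gluing patterns at single vertices keeps the treewidth at most $k$. The number of atoms is $O(\ln^3n)$, with a constant depending only on $r$ and $k$. ∎

### A.3 Short Hypotheses

**Proof of Proposition 7** Up to renaming, there are at most $(4r\ell^2+1)^\ell\le n^{2/5+o(1)}$ patterns with at most $\ell$ atoms. For each one that maps into $G$, keep one homomorphic image. Let $H\subseteq G$ be the union of these images. The same patterns with at most $\ell$ atoms map into $H$ and into $G$. By Lemma 1, $e_H$ is the required subclause. ∎
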